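# Bilinear Saddle-Point Problems with Inexact Oracles: the Exact Law of Error Accumulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized methods with a consensus subroutine are analysed through inexact $(\delta,L,\mu)$-oracles, whose errors accumulate under acceleration. We ask how close any method can get to the solution of a bilinear saddle-point problem (SPP) with a given number of calls to each of two such oracles. For strongly-convex-strongly-concave problems we find the exact minimax error, in a weighted norm, for all budgets. It is the variance of a scalar Kalman filter with clipped gain, and it does not depend on the coupling. To our knowledge this is new even for minimization. We also obtain a closed-form law with the sharp constant, which covers convex-concave problems with full-rank coupling and is attained with an optimal-order number of matrix-vector products.

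## 1 Introduction

We consider the problem
$$\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}}\ f(x)+y^\top Ax-g(y),\tag{1}$$
where $f$ and $g$ are available only through a $(\delta_x,L_x,\mu_x)$-oracle and a $(\delta_y,L_y,\mu_y)$-oracle.

Metelev, Rogozin, Gasnikov and Kovalev [9] reduce decentralized SPP to this setting and analyse the method of [7] in it. For $\mu_x,\mu_y>0$, their bound on $\mu_x\|x-x^*\|^2+\mu_y\|y-y^*\|^2$ contains an error term of order
$$\Big(\kappa_{xy}+\frac{\kappa_x+\kappa_y}{\kappa_{xy}}\Big)(\delta_x+\delta_y),\qquad \kappa_x=\frac{L_x}{\mu_x},\quad \kappa_y=\frac{L_y}{\mu_y},\quad \kappa_{xy}=\frac{L_{xy}}{\sqrt{\mu_x\mu_y}},\tag{2}$$
where $L_{xy}\ge\|A\|$. Thus each oracle error is amplified by all three condition numbers. We ask how much of this is unavoidable: *what is the smallest error that can be guaranteed with $N_f$ calls for $f$ and $N_g$ calls for $g$?*

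For minimization, Devolder, Glineur and Nesterov [1, 2] showed that gradient descent has error $O(\delta)$, that the fast gradient method has error $O(\delta\sqrt{L/\mu})$, and that fast methods must accumulate errors. Intermediate methods [3, 5] interpolate between the two. These works determine orders of magnitude. Exact minimax distances are known to us only for $\delta=0$, through the method ITEM of Taylor and Drori [11], its matching lower bound [4], and its proximal version [14].

For problem (1) with exact oracles, the optimal orders of the three separate oracle counts were found in [6]. Hölder-smooth terms are treated in [10], and relative gradient errors in [15].

Our contributions are the following.

1. (Exact value) For $\mu_x,\mu_y>0$ we give a method and a lower bound that coincide for all $N_f,N_g$ (Theorem 2.3).
2. (Accumulation law) For large condition numbers and after an initial accelerated phase, the minimax error is asymptotically
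$$\mathcal E=\delta_x\,\varphi\Big(\frac{N_f}{\kappa_x}\Big)+\delta_y\,\varphi\Big(\frac{N_g}{\kappa_y}\Big),\qquad \varphi(t)=\begin{cases}1/t,&t\le 1/2,\\ 1+e^{2-4t},&t\ge 1/2.\end{cases}\tag{3}$$
With the condition numbers defined in Section 1.1, this holds in all four regimes of [9], including $\mu_x=\mu_y=0$. It is attained with the same order of matrix-vector products as for exact oracles (Theorem 3.1).
3. (Decentralization) The upper bounds apply to consensus errors with average constants, also without strong convexity, a case left open in [9] (Section 4).

The *drawbacks* of our approach are these.

- (Deterministic setting) We do not treat stochastic gradients. The lower bounds concern deterministic methods in high dimension.
- (Known parameters) The methods use $\delta_x,\delta_y$ and a bound on the initial distance.

Its *advantages* are these.

- (No cross amplification) Unlike (2), formula (3) multiplies $\delta_x$ by a function of $N_f/\kappa_x$ alone.
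- (Gradients only) The methods never use function values, while the lower bounds allow them.

The closest earlier works are [11, 4] and [3]. For $\delta=0$ and $A=0$ our method reduces to ITEM and our value to that of [4, 11]. Switching from growing to constant weights is the idea of [3]. We show that one such switch, followed by a second switch to gradient descent, is exactly optimal, and that it remains so under any bilinear coupling.

### 1.1 Basic definitions and assumptions

**Definition 1.1** ([2]). A pair $(c,G)$ is a $(\delta,L,\mu)$-model of $h$ at $x$ if, for all $x'$,
$$\tfrac\mu2\|x'-x\|^2\le h(x')-c-\langle G,x'-x\rangle\le \tfrac L2\|x'-x\|^2+\delta .$$
A $(\delta,L,\mu)$-oracle returns such a pair at each queried point.

**Assumption 1.2.** The function $f$ is $\mu_x$-strongly convex and $L_x$-smooth, $0\le\mu_x<L_x$, and is given by a $(\delta_x,L_x,\mu_x)$-oracle. The same holds for $g$ with $\delta_y,L_y,\mu_y$.

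**Assumption 1.3.** We have $\mu_{yx}^2I\preceq A^\top A\preceq L_{xy}^2I$ and $\mu_{xy}^2I\preceq AA^\top$, with $0\le\mu_{xy},\mu_{yx}\le L_{xy}$. If both $\mu_{xy}$ and $\mu_{yx}$ are positive, then $A$ is square and we take them equal. The constants
$$\nu_x=\mu_x+\mu_{yx}^2/L_y,\qquad \nu_y=\mu_y+\mu_{xy}^2/L_x$$
are positive.

Following [6], from now on $\kappa_x=L_x/\nu_x$, $\kappa_y=L_y/\nu_y$ and $\kappa_{xy}=L_{xy}/\sqrt{\nu_x\nu_y}$. For $\mu_{xy}=\mu_{yx}=0$ these are the numbers in (2). Problem (1) has a unique solution [6, Lemma 1], characterized by
$$\nabla f(x^*)=-A^\top y^*,\qquad \nabla g(y^*)=Ax^*.\tag{4}$$

A *method* is any deterministic procedure that knows $A$, all constants and a starting point $(x^0,y^0)$. It makes at most $N_f$ and $N_g$ adaptive calls to the two oracles, at arbitrary points, and outputs $(\hat x,\hat y)$.

### 1.2 Main idea: adversarial errors as independent noise

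When minimizing one function, regard $x_k-G_k/\mu$ as a measurement of $x^*$. We show that, for suitably placed queries, a weighted average of these measurements obeys the same error formula as if they were independent and unbiased with variance $(L-\mu)\delta/\mu^2$. The only restriction is that the weights grow no faster than in ITEM and no slower than in gradient descent. The best weights are then the Kalman weights clipped to this range.

For SPP we run two such filters on a common time interval, each with its own clock. Each filter incurs an extra term from the coupling, and the two terms cancel by skew-symmetry.

## 2 Inexact oracle framework

### 2.1 Preliminaries

Fix $0<\mu<L$, $\delta\ge0$ and $R>0$, and put
$$q=\frac\mu L=\frac1\kappa,\qquad \ell=L-\mu,\qquad \rho=\frac{1-q}{1+q},\qquad \sigma^2=\frac{\ell\delta}{\mu^2}.$$
We assume $R^2\ge q\sigma^2=\delta(1/\mu-1/L)$.

For weights $s_1,s_2,\dots>0$ let $s_0=0$, $b_0=1$, $b_k=b_{k-1}+s_k$ and
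$$\Lambda_k=s_k^2-q(b_k^2-b_{k-1}^2)=(1-q)s_k^2-2qb_{k-1}s_k .$$
The weights are *admissible* if $0\le\Lambda_k\le s_{k-1}^2$ for all $k$. Equivalently, $s_k\in[s_k^-,s_k^+]$, where
$$s_k^-=\frac{2qb_{k-1}}{1-q},\qquad s_k^+=\frac{qb_{k-1}+\sqrt{q^2b_{k-1}^2+(1-q)s_{k-1}^2}}{1-q}.$$
Define
$$E_k=\frac{R^2+\sigma^2(s_1^2+\dots+s_k^2)}{b_k^2},\qquad \tau_k=\frac{b_kE_k}{\sigma^2},$$
with $\tau_k=\infty$ if $\delta=0$. The *clipped weights* are defined recursively by
$$s_k=\text{the point of }[s_k^-,s_k^+]\text{ nearest to }\tau_{k-1}.\tag{5}$$

**Proposition 2.1.** Let $\delta>0$. For the clipped weights there is an integer $K\le\sqrt\kappa\,\operatorname{arsinh}(\sqrt\kappa R^2/\sigma^2)$ such that $s_k=s_k^+$ for $k\le K$ and $E_k=\Phi(E_{k-1})$ for $k>K$, where
$$\Phi(E)=\begin{cases}(1/E+1/\sigma^2)^{-1},&E\ge2\delta/\mu,\\ q\sigma^2+\rho^2(E-q\sigma^2),&E\le 2\delta/\mu.\end{cases}$$
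Let $n_0=\lfloor(\kappa+1)/2\rfloor$ and
$$V_n=\sigma^2/n\quad(n\le n_0),\qquad V_n=q\sigma^2+\rho^{2(n-n_0)}(V_{n_0}-q\sigma^2)\quad(n>n_0).$$
Then $E_N\le V_{N-K}$ for $N>K$, and $E_N\ge V_{N+1}$ if $R\ge\sigma$. As $\kappa\to\infty$, uniformly in $n$,
$$V_n=(1+O(1/\kappa))\,\frac\delta\mu\,\varphi(n/\kappa).$$

For minimization the optimal method below therefore has three phases. It starts as ITEM and continues with constant weights. Once $E_k\le2\delta/\mu$, it becomes gradient descent with step $2/(L+\mu)$.

### 2.2 Oracle block for one function

Given admissible weights and $N\ge1$, put
$$c_k^\pm=\frac{s_k\pm q(b_k+b_{k-1})}{2\mu}\quad(1\le k\le N),\qquad c_{N+1}^-=0,$$
$$m_k=2b_k(c_k^++c_{k+1}^-),\qquad r_k=\frac{c_k^+-c_{k+1}^-}{2b_k},\qquad \beta_k=\frac{s_k^-}{s_k}.$$
Note that $c_k^-=\Lambda_k/(2\mu s_k)\ge0$, $c_1^-=0$ and $\beta_1=1$. Also
$$T:=\sum_{k=1}^Nm_k=2\sum_{k=1}^N(b_kc_k^++b_{k-1}c_k^-)=\frac{(1+q)(b_N^2-1)}{\mu}.$$
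Split $[0,1]$ into consecutive intervals $I_k$ of lengths $m_k/T$, and set
$$\gamma=\frac{b_N^2}{T}=\frac{\mu}{(1+q)(1-b_N^{-2})}.\tag{6}$$

The block interacts with the rest of the method through two step functions. The function $x(t)$ estimates the solution, and $p(t)$ estimates the gradient there.

> **Algorithm 1: Oracle block**
>
> **Input:** $z_0=x^0$ and admissible weights.
>
> **For** $k=1,\dots,N$:
> 1. Set $x_k=\beta_kz_{k-1}+(1-\beta_k)\big(x_{k-1}-(G_{k-1}-p_{k-1})/L\big)$.
> 2. Call the oracle at $x_k$ and receive $G_k$.
> 3. Set $\zeta_k=b_{k-1}z_{k-1}+c_k^-p_{k-1}+s_k(x_k-G_k/\mu)$.
> 4. For $t\in I_k$ impose the equation $b_kx(t)-c_k^+p(t)=\zeta_k$.
> 5. Let $z_k,p_k$ be the averages of $x(t),p(t)$ over $I_k$.
>
> **Output:** $z_N$.

For $k=1$ the vectors $x_0,G_0,p_0$ have zero coefficients and are not needed.

**Lemma 2.2.** Let $h$ be $\mu$-strongly convex and $L$-smooth with a $(\delta,L,\mu)$-oracle. Let $x^*$ be any point with $\|x^0-x^*\|\le R$, and let $p^*=\nabla h(x^*)$. For admissible weights we have $r_k\ge0$, and for any step functions satisfying line 4,
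$$\gamma\|z_N-x^*\|^2\le\gamma E_N+\sum_{k=1}^N\int_{I_k}\Big(\langle p(t)-p^*,x(t)-x^*\rangle-r_k\|p(t)-p^*\|^2\Big)dt .$$

### 2.3 Exactly optimal method

Let $\mu_x,\mu_y>0$, $\|x^0-x^*\|\le R_x$ and $\|y^0-y^*\|\le R_y$, where each radius satisfies the condition of Section 2.1. Write $E^x,\gamma_x$ for the values of $E_N,\gamma$ given by the clipped weights with parameters $(\delta_x,L_x,\mu_x,R_x,N_f)$. Define $E^y,\gamma_y$ likewise.

> **Algorithm 2: Two coupled blocks**
>
> Run Algorithm 1 with clipped weights for $f$, with functions $x(t),p_x(t)$, and for $g$, with functions $y(t),p_y(t)$. Connect the blocks by
> $$p_x(t)=-A^\top y(t),\qquad p_y(t)=Ax(t).$$
> **Output:** the outputs $\hat x,\hat y$ of the two blocks.

On each interval of the common refinement of the two partitions, line 4 gives a system $bx+cA^\top y=\zeta$, $b'y-c'Ax=\zeta'$ with $b,b',c,c'>0$. This system has a unique solution. The intervals are processed from left to right.

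**Theorem 2.3.** Let $N_f,N_g\ge1$ and let Assumption 1.2 hold with $\mu_x,\mu_y>0$.

(a) For every matrix $A$, Algorithm 2 guarantees
$$\gamma_x\|\hat x-x^*\|^2+\gamma_y\|\hat y-y^*\|^2\le\gamma_xE^x+\gamma_yE^y .$$

(b) If $d_x\ge2N_f+2$ and $d_y\ge2N_g+2$, then for every method there is an instance with $A=0$ on which $\|\hat x-x^*\|^2\ge E^x$ and $\|\hat y-y^*\|^2\ge E^y$.

Hence, in these dimensions, the bound in (a) is the exact minimax value over $\|A\|\le L_{xy}$, whatever $L_{xy}$ is.

The proofs for this section are in Appendix A. Since $b_N^{-2}\le E_N/R^2$, the weights (6) are close to $\mu_x,\mu_y$ when the condition numbers are large and the initial errors have been substantially reduced.

Taking $p(t)\equiv0$ shows that $E_N$ is the exact minimax squared distance for minimizing one function. In that case the iterates do not depend on $N$, so a single run is optimal after every call.

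The condition $R^2\ge q\sigma^2$ excludes only a trivial case. If it fails, applying (b) with a smaller $\delta$ shows that no method improves on the starting point.

## 3 Convex-concave case and matrix-vector products

Algorithm 2 needs strong convexity and solves linear systems. Both requirements can be removed at the cost of a factor arbitrarily close to one.

**Theorem 3.1.** For every $\eta\in(0,1)$ there is $C=C(\eta)$ with the following property. Consider the instances, of any dimension, that satisfy Assumptions 1.2 and 1.3 with $\delta_x,\delta_y>0$ and
$$\nu_x\|x^0-x^*\|^2+\nu_y\|y^0-y^*\|^2\le\Delta .$$
Suppose that $\kappa_x,\kappa_y\ge C$, $\Delta\ge2(\kappa_x\delta_x+\kappa_y\delta_y)$ and
$$N_f\ge C\sqrt{\kappa_x}\log\frac\Delta{\delta_x},\qquad N_g\ge C\sqrt{\kappa_y}\log\frac\Delta{\delta_y}.$$
Let $\mathcal E$ be given by (3).

(a) There is a method that guarantees
$$\nu_x\|\hat x-x^*\|^2+\nu_y\|\hat y-y^*\|^2\le(1+\eta)\mathcal E$$
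and accesses $A$ only through at most $C(1+\kappa_{xy})\log(2+\Delta/\mathcal E)$ products with $A$ and $A^\top$.

(b) Every method has error at least $(1-\eta)\mathcal E$ on some instance.

The method and the proof are in Appendix B.

At the smallest allowed budgets the error is $O(\delta_x\sqrt{\kappa_x}+\delta_y\sqrt{\kappa_y})$, with no dependence on $L_{xy}$. At $N_f=\kappa_x$ and $N_g=\kappa_y$, formula (3) gives $(1+e^{-2})(\delta_x+\delta_y)$.

The number of products has the order of the lower bound in [6, Theorem 2]. That bound holds for span methods with exact oracles, under mild non-degeneracy conditions on the constants.

## 4 Decentralized algorithm and results

Let $f=\frac1n\sum_if_i$ and $g=\frac1n\sum_ig_i$, where node $i$ holds $f_i$, $g_i$ and $A$. Let $f_i$ be $\mu_{x,i}$-strongly convex and $L_{x,i}$-smooth with $\mu_{x,i}\ge0$, and let $\mu_x,L_x$ be the averages of these constants. The notation for $g$ is analogous.

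The conversion of disagreement into oracle error used in [9] divides by $\mu_x$. The shifted-point argument of [1] avoids this division.

**Lemma 4.1.** Let $x_1,\dots,x_n$ have mean $\bar x$, and put $G_i=\nabla f_i(x_i)+(\mu_x-\mu_{x,i})x_i$. For every $\eta>0$, the mean of the $G_i$ is the gradient part of a $(\delta,(1+\eta)L_x,\mu_x)$-model of $f$ at $\bar x$, with
$$\delta=\frac{1+1/\eta}{2n}\sum_iL_{x,i}\|x_i-\bar x\|^2 .$$

*Proof.* Let $l_i$ be the tangent plane of the convex function $f_i-\frac{\mu_{x,i}}2\|\cdot\|^2$ at $x_i$. Then
$$0\le f(x')-\frac{\mu_x}2\|x'\|^2-\frac1n\sum_il_i(x')\le\frac1{2n}\sum_iL_{x,i}\|x'-x_i\|^2-\frac1{2n}\sum_i\mu_{x,i}\|x'-x_i\|^2 .$$
By Young's inequality the right side is at most $\frac{(1+\eta)(L_x-\mu_x)}2\|x'-\bar x\|^2+\delta$. The quadratic subtracted from $f$ has Hessian $\mu_xI$, and its gradient at $\bar x$ is $\frac1n\sum_iG_i$. ∎

Let each node run its own copy of one of our methods, using $G_i$ as the oracle answer. Between calls, the nodes mix their stored vectors by doubly stochastic matrices, which may vary in time.

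**Corollary 4.2.** Suppose that the local query points satisfy $\sum_i\|x_i-\bar x\|^2\le\delta'$ and $\sum_i\|y_i-\bar y\|^2\le\delta'$ at all calls. Then Theorems 2.3(a) and 3.1(a) apply to the mean output, with smoothness constants $(1+\eta)L_x$, $(1+\eta)L_y$ and
$$\delta_x=\frac{1+1/\eta}{2n}\,\delta'\max_iL_{x,i},\qquad \delta_y=\frac{1+1/\eta}{2n}\,\delta'\max_iL_{y,i}.$$

*Proof.* Both methods are linear recursions whose coefficients depend only on $A$ and the parameters. Mixing preserves means. So the means follow the non-distributed method with the oracle of Lemma 4.1. ∎

The corollary says which consensus accuracy suffices. We make no claim about the optimal number of communication rounds. Our lower bounds concern general inexact oracles, rather than the particular errors produced by consensus.

## References

1. O. Devolder, F. Glineur, Yu. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Math. Program.* 146, 2014.
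2. O. Devolder, F. Glineur, Yu. Nesterov. First-order methods with inexact oracle: the strongly convex case. CORE Discussion Paper, 2013.
3. O. Devolder, F. Glineur, Yu. Nesterov. Intermediate gradient methods for smooth convex problems with inexact oracle. CORE Discussion Paper, 2013.
4. Y. Drori, A. Taylor. On the oracle complexity of smooth strongly convex minimization. *J. Complexity* 68, 2022.
5. P. Dvurechensky, A. Gasnikov. Stochastic intermediate gradient method for convex problems with stochastic inexact oracle. *J. Optim. Theory Appl.* 171, 2016.
6. D. Kovalev, E. Borodich. On linear convergence in smooth convex-concave bilinearly-coupled saddle-point optimization: lower bounds and optimal algorithms. arXiv:2411.14601.
7. D. Kovalev, A. Gasnikov, P. Richtárik. Accelerated primal-dual gradient method for smooth and convex-concave saddle-point problems with bilinear coupling. NeurIPS, 2022.
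8. G. Lan, Y. Ouyang. Mirror-prox sliding methods for solving a class of monotone variational inequalities. Preprint, 2021.
9. D. Metelev, A. Rogozin, A. Gasnikov, D. Kovalev. Decentralized saddle-point problems with different constants of strong convexity and strong concavity. arXiv preprint, 2022.
10. N. T. Nguyen, A. Gasnikov. Sliding methods for Hölder-smooth convex–concave minimax optimization with bilinear coupling. arXiv:2608.03846.
11. A. Taylor, Y. Drori. An optimal gradient method for smooth strongly convex minimization. *Math. Program.* 199, 2023.
12. A. Taylor, J. Hendrickx, F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.* 161, 2017.
13. P. Tseng. A modified forward-backward splitting method for maximal monotone mappings. *SIAM J. Control Optim.* 38, 2000.
14. M. Upadhyaya et al. An optimal first-order method for smooth and strongly convex composite optimization and its stationary limit. Preprint, 2026.
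15. A. Vasin et al. On solving minimization and min-max problems by first-order methods with relative error in gradients. arXiv:2503.06628.

# Supplementary material

## A Strongly-convex-strongly-concave setting

### A.1 Proof of Proposition 2.1

Since $b_k\tau_k=b_{k-1}\tau_{k-1}+s_k^2$, the number $\tau_k$ is a convex combination of $\tau_{k-1}$ and $s_k$. Also $s_{k+1}^+\ge s_k$.

Let $K$ be the number of initial indices $k$ with $\tau_{k-1}>s_k^+$. Then
$$s_{k-1}\le s_k=s_k^+\le\tau_k\le\tau_0\qquad(1\le k\le K).\tag{7}$$
If $\tau_{k-1}\le s_k^+$, then $s_k=\max\{\tau_{k-1},s_k^-\}$, so $\tau_{k-1}\le\tau_k\le s_k\le s_{k+1}^+$. By induction,
$$s_k=\max\{\tau_{k-1},s_k^-\},\qquad \tau_k\ge\tau_{k-1}\qquad(k>K).\tag{8}$$

In terms of the gain $\lambda=s_k/b_k$,
$$E_k=(1-\lambda)^2E_{k-1}+\lambda^2\sigma^2 .$$
The constraint $s_k\ge s_k^-$ means $\lambda\ge2q/(1+q)$. The choice $s_k=\tau_{k-1}$ gives the unconstrained minimizer $\lambda=E_{k-1}/(E_{k-1}+\sigma^2)$, which satisfies the constraint exactly when $E_{k-1}\ge2\delta/\mu$. Direct substitution gives
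$$\Phi(E)=\min\{(1-\lambda)^2E+\lambda^2\sigma^2:\ 2q/(1+q)\le\lambda\le1\}.$$
So $\Phi$ is nondecreasing, $\Phi\le\sigma^2$, and $E_k\ge\Phi(E_{k-1})$, with equality for $k>K$. Since $V_1=\sigma^2$ and $V_{n+1}=\Phi(V_n)$, both bounds on $E_N$ follow.

Moreover $\Phi(q\sigma^2)=q\sigma^2$, and $\Phi(E)\le E$ for $E\ge q\sigma^2$. Hence
$$q\sigma^2\le E_k\le E_{k-1}\qquad(k>K).\tag{9}$$

For $k\le K$ we have $\Lambda_k=s_{k-1}^2$, which telescopes to $s_k^2=q(b_k^2-1)$. Therefore
$$\operatorname{arcosh}b_k-\operatorname{arcosh}b_{k-1}\ge \frac{s_k}{\sqrt{b_k^2-1}}=\sqrt q .$$
With (7) this gives $\sqrt q\sinh(K\sqrt q)\le s_K\le R^2/\sigma^2$, which is the bound on $K$.

Finally, the asymptotics of $V_n$ follow from $\sigma^2=(\kappa-1)\delta/\mu$, $n_0=\kappa/2+O(1)$ and $\log\rho^2=-4/\kappa+O(\kappa^{-3})$. ∎

### A.2 Proof of Lemma 2.2

Algorithm 1 commutes with translations of the points. Since $c_k^++c_k^-=s_k/\mu$, it also commutes with subtracting one vector from all $G_k$ and $p(t)$. We may therefore assume $x^*=0$, $p^*=0$ and $h(0)=0$. Then $\hat h=h-\frac\mu2\|\cdot\|^2$ satisfies $0\le\hat h\le\frac\ell2\|\cdot\|^2$.

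**Oracle inequalities.** Put $w_k=G_k-\mu x_k$ and $u_k=x_k-w_k/\ell$. Definition 1.1 gives an affine function $l_k$ with gradient $w_k$ such that
$$l_k(x')\le\hat h(x')\le l_k(x')+\tfrac\ell2\|x'-x_k\|^2+\delta=e_k+\tfrac\ell2\|x'-u_k\|^2,$$
where $e_k=l_k(u_k)+\|w_k\|^2/(2\ell)+\delta$. Taking $x'=u_k$ shows $e_k\ge0$.

Put $u_*=0$ and $e_*=0$. Compare the lower bound of index $k$ with the upper bound of index $j$ at the point $u_j+w_k/\ell$. This gives an inexact form of the interpolation inequalities of [12]:
$$e_k\le e_j+\langle w_k,u_k-u_j\rangle+\delta,\qquad j\in\{k-1,*\}.$$
Add these with weights $\Lambda_k\ge0$ and $s_k^2-\Lambda_k\ge0$; for $k=1$ only the second is used. Since $\Lambda_k\le s_{k-1}^2$ and $e_{k-1}\ge0$,
$$s_k^2e_k-s_{k-1}^2e_{k-1}\le\langle w_k,s_k^2u_k-\Lambda_ku_{k-1}\rangle+s_k^2\delta.\tag{10}$$

**Completing the square.** Let $a_k=b_{k-1}z_{k-1}+c_k^-p_{k-1}$, so that $\zeta_k=a_k-s_kw_k/\mu$. We have
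$$1-\beta_k=\frac{\Lambda_k}{(1-q)s_k^2},\qquad x_{k-1}-\frac{G_{k-1}-p_{k-1}}L=(1-q)\Big(u_{k-1}+\frac{p_{k-1}}\ell\Big).$$
Using $\beta_k=2\mu b_{k-1}/(\ell s_k)$ and $\Lambda_k=2\mu s_kc_k^-$, line 1 becomes
$$s_k^2x_k-\Lambda_ku_{k-1}=\frac{2\mu s_k}{\ell}\,a_k .$$
The inner product in (10) thus equals
$$\frac{2\mu s_k}{\ell}\langle w_k,a_k\rangle-\frac{s_k^2}\ell\|w_k\|^2=\frac{\mu^2}\ell\big(\|a_k\|^2-\|\zeta_k\|^2\big).$$
Summing (10) over $k$ and using $e_N\ge0$, we get
$$\sum_{k=1}^N\big(\|\zeta_k\|^2-\|a_k\|^2\big)\le\sigma^2\sum_{k=1}^Ns_k^2.\tag{11}$$

**The exchange terms.** Averaging line 4 gives $\zeta_k=b_kz_k-c_k^+p_k$, while $a_{k+1}=b_kz_k+c_{k+1}^-p_k$. Hence
$$\|a_{k+1}\|^2-\|\zeta_k\|^2=m_k\big(\langle p_k,z_k\rangle-r_k\|p_k\|^2\big).$$
Add these identities to (11). Since $a_1=x^0$ and $a_{N+1}=b_Nz_N$,
$$b_N^2\|z_N\|^2\le b_N^2E_N+\sum_{k=1}^Nm_k\big(\langle p_k,z_k\rangle-r_k\|p_k\|^2\big).\tag{12}$$

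For $k<N$ we have
$$2\mu c_{k+1}^-=\Lambda_{k+1}/s_{k+1}\le\min\{s_{k+1},\,s_k^2/s_{k+1}\}\le s_k\le2\mu c_k^+.$$
Thus $0\le r_k\le c_k^+/b_k$ for all $k\le N$.

On $I_k$ we have $x(t)-z_k=(c_k^+/b_k)(p(t)-p_k)$. So the average of $\langle p,x\rangle-r_k\|p\|^2$ over $I_k$ exceeds $\langle p_k,z_k\rangle-r_k\|p_k\|^2$ by $c_k^+/b_k-r_k\ge0$ times the average of $\|p-p_k\|^2$. Dividing (12) by $T$ completes the proof. ∎

### A.3 Proof of Theorem 2.3(a)

Add the inequalities of Lemma 2.2 for the two blocks and drop the terms with $r_k$. By (4), the remaining integrand is
$$-\langle A^\top(y(t)-y^*),x(t)-x^*\rangle+\langle A(x(t)-x^*),y(t)-y^*\rangle=0.\qquad∎$$

### A.4 Proof of Theorem 2.3(b)

With $A=0$ we can run a separate adversary for each oracle. It therefore suffices to treat one function $h$, exactly $N$ calls and $x^0=0$. We use the clipped weights throughout.

For numbers $D_0\ge\dots\ge D_N\ge0$ define
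$$\alpha_k=\frac{b_{k-1}D_{k-1}-b_kD_k}{s_k},\qquad X_k=\frac{b_{k-1}b_k(D_{k-1}-D_k)}{s_k^2},\qquad \chi_k=\alpha_k+q(\sigma^2-X_k).$$
The number $D_k$ will be the squared norm of the part of $x^*$ still hidden after $k$ calls.

**Lemma A.1.** Suppose that
$$\chi_k\ge\max\{0,\alpha_{k+1},\dots,\alpha_N\}\qquad(1\le k\le N).\tag{13}$$
Then, in dimension at least $2N+2$, every method has an instance with $\|x^*\|^2=D_0$ and $\|\hat x-x^*\|^2\ge D_N$.

*Proof.* **The function.** Let $\xi_k=\sqrt{D_{k-1}-D_k}$ for $k\le N$ and $\xi_{N+1}=\sqrt{D_N}$. For orthonormal vectors $v_1,\dots,v_{N+1}$ put
$$x^*=\sum_{j=1}^{N+1}\xi_jv_j,\qquad \pi_k=\sum_{j<k}\xi_jv_j+\frac{b_k}{s_k}\xi_kv_k,$$
$$\Gamma_k(u)=\mu\max_{j\le k}\langle x^*-\pi_j,u\rangle,\qquad \Gamma=\max\{0,\Gamma_N\},$$
$$h(x)=\frac\mu2\|x-x^*\|^2+\min_u\Big\{\Gamma(u)+\frac\ell2\|x-x^*-u\|^2\Big\}.$$
Define $h_k$ in the same way, with $\Gamma_k$ in place of $\Gamma$. All these functions are $\mu$-strongly convex and $L$-smooth, and $h_k\le h$. Since $\Gamma\ge0=\Gamma(0)$, the minimizer of $h$ is $x^*$.

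The dual formula for the Moreau envelope gives
$$h_k(x)=\max_{\pi\in\operatorname{conv}\{\pi_1,\dots,\pi_k\}}\Big\{\frac\mu2\|x-\pi\|^2-\frac{\mu L}{2\ell}\|\pi-x^*\|^2\Big\}.\tag{14}$$
The norm $\|\pi-x^*\|$ is determined by the coefficients of the convex combination. Hence $h_k$ does not depend on $v_{k+1},\dots,v_{N+1}$.

**The oracle.** On receiving the query $x_k$, choose $v_k$ orthogonal to $x_1,\dots,x_k$ and $v_1,\dots,v_{k-1}$. Return $(h_k(x_k),\nabla h_k(x_k))$. At the end, choose $v_{N+1}$ orthogonal to all queries, all earlier $v_j$ and $\hat x$. Then $\|\hat x-x^*\|^2\ge\xi_{N+1}^2=D_N$ and $\|x^*\|^2=D_0$.

**Validity of the answers.** The lower inequality of Definition 1.1 follows from $h\ge h_k$ and the strong convexity of $h_k$.

For the upper inequality, let $u$ be the minimizer in the definition of $h_k(x_k)$. For every $x'$,
$$h_k(x_k)+\langle\nabla h_k(x_k),x'-x_k\rangle+\frac L2\|x'-x_k\|^2=\frac\mu2\|x'-x^*\|^2+\Gamma_k(u)+\frac\ell2\|x'-x^*-u\|^2,$$
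because both sides have the same Hessian and the same value and gradient at $x_k$. With $\Gamma(u)$ in place of $\Gamma_k(u)$, the right side is at least $h(x')$. It remains to show that $\Gamma(u)\le\Gamma_k(u)+\delta$.

Let $\pi$ be the maximizer in (14) at $x_k$. Then $\nabla h_k(x_k)=\mu(x_k-\pi)$, which gives
$$u=\frac L\ell(\tilde x-x^*),\qquad \tilde x=(1-q)x_k+q\pi .$$
By construction, $\langle\tilde x,v_j\rangle=0$ for $j>k$ and $0\le\langle\tilde x,v_k\rangle\le qb_k\xi_k/s_k$. Furthermore,
$$x^*-\pi_j=-\frac{b_{j-1}}{s_j}\xi_jv_j+\sum_{i>j}\xi_iv_i,\qquad \langle x^*-\pi_j,-x^*\rangle=\frac{b_{j-1}}{s_j}\xi_j^2-D_j=\alpha_j .$$
Consequently,
$$\langle x^*-\pi_j,\tilde x-x^*\rangle=\alpha_j\quad(j>k),\qquad \langle x^*-\pi_k,\tilde x-x^*\rangle\ge\alpha_k-qX_k .$$
Since $\delta=\frac{\mu L}\ell q\sigma^2$, we obtain $\Gamma_k(u)+\delta\ge\frac{\mu L}\ell\chi_k$. The pieces of $\Gamma$ missing from $\Gamma_k$ take the values $0$ and $\frac{\mu L}\ell\alpha_j$, $j>k$, at $u$. Condition (13) finishes the proof. ∎

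**Lemma A.2.** There is a nonincreasing sequence satisfying (13) with $D_0=R^2$ and $D_N=E_N$.

*Proof.* Expanding the definitions gives
$$\alpha_k=\frac{s_kX_k}{b_k}-D_k=\frac{s_kX_k}{b_{k-1}}-D_{k-1},\tag{15}$$
$$s_k^2\chi_k=\Lambda_k\alpha_k+q\big(\sigma^2s_k^2-b_k^2D_k+b_{k-1}^2D_{k-1}\big).\tag{16}$$
Take $K$ from Appendix A.1 and replace it by $\min\{K,N\}$. For $\delta=0$ take $K=N$.

**Indices $k>K$.** Put $D_k=E_k$ for $k\ge K$. This part of the sequence is nonincreasing by (9). For $k>K$, (8) gives
$$\alpha_k=\sigma^2(\tau_{k-1}-\tau_k)/s_k\le0.$$
Either $s_k=\tau_{k-1}$, and then $\alpha_k=0$, or $s_k=s_k^-$, and then $\Lambda_k=0$. The bracket in (16) vanishes by the definition of $E_k$. Hence $\chi_k=0$, and (13) holds for $k>K$. If $K=0$, we are done.

**Indices $k\le K$.** Start from $Y_K=b_KE_K$ and define, for $k=K,\dots,1$,
$$X_k=\sigma^2+\frac{Y_k-s_k\sigma^2}{s_k-qb_k},\qquad D_{k-1}=D_k+\frac{s_k^2X_k}{b_{k-1}b_k},\qquad Y_{k-1}=s_kX_k .$$
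This agrees with the earlier definition of $X_k$. The denominator is positive, because $\Lambda_k\ge0$ gives $s_k-qb_k\ge qb_{k-1}$.

By (7), $Y_K\ge s_K\sigma^2$ and the weights are nondecreasing. Backward induction then gives $Y_k\ge s_k\sigma^2$ and $X_k\ge\sigma^2$. In particular, $D_{k-1}\ge D_k$ and $\chi_k\le\alpha_k$.

The first equality in (15) gives
$$\chi_k=\frac{(s_k-qb_k)(X_k-\sigma^2)+s_k\sigma^2}{b_k}-D_k=\frac{Y_k}{b_k}-D_k .$$
So $\chi_K=0$. By the second equality in (15), $\chi_k=\alpha_{k+1}$ for $k<K$. Therefore
$$\chi_1=\alpha_2\ge\chi_2=\alpha_3\ge\dots\ge\chi_K=0.$$
Together with $\alpha_j\le0$ for $j>K$, this proves (13).

**The initial distance.** Sum (16) over $k\le K$. Since $\Lambda_k=s_{k-1}^2$, $s_0=0$ and $\chi_K=0$, the sums of $s_k^2\chi_k$ and of $\Lambda_k\alpha_k$ are equal. What remains is
$$D_0=b_K^2E_K-\sigma^2\sum_{k\le K}s_k^2=R^2.\qquad∎$$

Lemmas A.1 and A.2 prove Theorem 2.3(b).

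## B General setting: proof of Theorem 3.1

It suffices to prove the theorem with factors $1\pm O(\eta)$ for small $\eta\le1/20$, where the implied constants are absolute. We take $C\ge\eta^{-2}$ large enough.

We use the elementary bound $|t\varphi'(t)|\le\varphi(t)$. It shows that changing $t$ by a factor $1+O(\eta)$ changes $\varphi(t)$ by a factor $1+O(\eta)$.

### B.1 Lower bound

Take the starting point to be zero. Let $h_x$ be the function of Appendix A.4 for $\mu=\nu_x$, $L=L_x+\nu_x-\mu_x$, $\delta=\delta_x$, $R=\sigma$ and $N=N_f$. Define $h_y$ symmetrically. Put
$$f(x_1,x_2)=h_x(x_1)-\frac{\mu_{yx}^2}{2L_y}\|x_1\|^2+\frac{L_x}2\|x_2\|^2,$$
$$g(y_1,y_2)=\frac{L_y}2\|y_1\|^2+h_y(y_2)-\frac{\mu_{xy}^2}{2L_x}\|y_2\|^2,$$
$$y^\top Ax=\mu_{yx}\langle y_1,x_1\rangle+\mu_{xy}\langle y_2,x_2\rangle .$$
Omit $y_1$ if $\mu_{yx}=0$, and omit $x_2$ if $\mu_{xy}=0$. Adding the explicit quadratics to the oracle answers for $h_x,h_y$ gives oracles for $f,g$, and Assumptions 1.2 and 1.3 hold.

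By (4), $x_1^*$ minimizes $h_x$ and $y_1^*=\mu_{yx}x_1^*/L_y$. Hence
$$\nu_x\|x_1^*\|^2=\nu_x\sigma^2\le\kappa_x\delta_x,\qquad \nu_y\|y_1^*\|^2\le\nu_x\|x_1^*\|^2/\kappa_y .$$
The symmetric bounds hold for $y_2^*$ and $x_2^*$, so the initial error is at most $\Delta$.

By Appendix A.4 and Proposition 2.1,
$$\nu_x\|\hat x_1-x_1^*\|^2\ge\nu_xV_{N_f+1}\ge(1-O(\eta))\,\delta_x\varphi(N_f/\kappa_x).$$
The analogous bound holds simultaneously for $y_2$. This proves (b).

### B.2 Normalization and oracle blocks

Rescale $x$ and $y$ so that $\nu_x=\nu_y=1$. Then $L_x=\kappa_x$, $L_y=\kappa_y$, $\|A\|\le\kappa_{xy}$ and $\mu_x,\mu_y\in[0,1]$. Write $\mathbf z=(x,y)$, $\|v\|_W^2=\langle Wv,v\rangle$ and
$$B\mathbf z=(A^\top y,-Ax),\qquad M=\operatorname{diag}(\mu_xI,\mu_yI),\qquad \Omega=\operatorname{diag}(I/L_x,I/L_y).$$
Assumption 1.3 gives
$$B^\top\Omega B=\operatorname{diag}(A^\top A/L_y,\ AA^\top/L_x)\succeq I-M.\tag{17}$$

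Put $\mu=1-9\eta$ and $S=\mu I-M$, so that $\|S\|\le1$. We apply Algorithm 1 to $f+\frac{\mu-\mu_x}2\|\cdot\|^2$, with $L=L_x+\mu-\mu_x$, $R^2=\Delta$ and $N=N_f$. The block for $g$ is analogous.

We slow down the first phase: in (5), for $k\ge2$, replace $s_k^+$ by
$$\tilde s_k=s_{k-1}+\eta qb_{k-1}.$$

**Lemma B.1.** These weights are admissible, and
$$r_k\ge\frac{1-2\eta}{L_x},\qquad E_N\le(1+O(\eta))\,\delta_x\varphi(N_f/\kappa_x),\qquad \gamma=1+O(\eta).$$

*Proof.* From $s_{k-1}\ge2qb_{k-1}/(1+q)$ we get
$$s_k^--s_{k-1}\le \frac{4q^2b_{k-1}}{1-q^2}\le\eta qb_{k-1},$$
so $\tilde s_k\ge s_k^-$. From $\tilde s_k^2-s_{k-1}^2\le2qb_{k-1}\tilde s_k$ we get $\tilde s_k\le s_k^+$. Hence the weights are admissible.

The definition of $r_k$ gives
$$r_k=\frac1L-\frac{(1-q)(s_{k+1}-s_k)}{4\mu b_k}\ge\frac{1-\eta}L\quad(k<N),\qquad r_N\ge\frac1{L+\mu}.$$
Since $L\le L_x+1$ and $L_x\ge\eta^{-2}$, the first bound follows.

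The proofs of (7), (8) and $E_N\le V_{N-K}$ use only that the upper clipping level is at least $\max\{s_{k-1},s_k^-\}$. So these statements remain valid with $\tilde s_k$.

In the first phase $b_{k+1}=(2+\eta q)b_k-b_{k-1}$, with $b_0=1$ and $b_1\ge1+\eta q/2$. Hence $b_k\ge\cosh k\vartheta$, where $\cosh\vartheta=1+\eta q/2$. Since $qb_K\le s_K\le R^2/\sigma^2$, we obtain
$$K=O\big(\sqrt{\kappa_x/\eta}\,\log(\Delta/\delta_x)\big)\le\eta N .$$
The asymptotics of $V_n$ now give the bound on $E_N$. Finally, $b_N^{-2}\le E_N/\Delta=O(1/\kappa_x+1/N)$, and (6) gives the bound on $\gamma$. ∎

### B.3 Explicit blocks

The next construction is a sliding step in the style of [8, 6], with Tseng's correction [13].

Given $H\ge1$, split $[0,1]$ into $m=\lceil(2H/\eta)\log(1+\Delta/\mathcal E)\rceil$ consecutive intervals $J_i$ of lengths $\omega_i=\omega_1(1+\eta/H)^{i-1}$. Then
$$\omega_1H=\frac{\eta}{(1+\eta/H)^m-1}\le\frac{\eta\mathcal E}\Delta.\tag{18}$$
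Let $Q_i$ be $(H/2)$-Lipschitz maps, and let $\bar{\mathbf z}_i$ be the average of $\mathbf z(t)$ over $J_i$. Starting from $\mathbf a_1=\mathbf z^0$, the block sets
$$F(t)=Q_i(\mathbf a_i)+H(\mathbf z(t)-\mathbf a_i)\quad(t\in J_i),\qquad \mathbf a_{i+1}=\bar{\mathbf z}_i-\frac{Q_i(\bar{\mathbf z}_i)-Q_i(\mathbf a_i)}H .$$

**Lemma B.2.** We have
$$\int_0^1\langle F,\mathbf z\rangle\ge\sum_i\Big(\omega_i\langle Q_i(\bar{\mathbf z}_i),\bar{\mathbf z}_i\rangle+H\int_{J_i}\|\mathbf z-\bar{\mathbf z}_i\|^2\Big)-\eta\int_0^1\|\mathbf z\|^2-\frac{\omega_1H}2\|\mathbf z^0\|^2 .$$

*Proof.* The integral over $J_i$ equals the $i$-th bracket plus $\omega_iH\langle\mathbf a_{i+1}-\mathbf a_i,\bar{\mathbf z}_i\rangle$. Since $\|\bar{\mathbf z}_i-\mathbf a_{i+1}\|\le\frac12\|\bar{\mathbf z}_i-\mathbf a_i\|$,
$$2\langle\mathbf a_{i+1}-\mathbf a_i,\bar{\mathbf z}_i\rangle\ge\|\mathbf a_{i+1}\|^2-\|\mathbf a_i\|^2+\tfrac34\|\bar{\mathbf z}_i-\mathbf a_i\|^2 .$$
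Summation by parts gives
$$\frac H2\sum_i\omega_i\big(\|\mathbf a_{i+1}\|^2-\|\mathbf a_i\|^2\big)\ge-\frac{\omega_1H}2\|\mathbf z^0\|^2-\frac\eta2\sum_i\omega_i\|\mathbf a_i\|^2 .$$
To conclude, use $\frac12\|\mathbf a_i\|^2\le\|\bar{\mathbf z}_i\|^2+\|\bar{\mathbf z}_i-\mathbf a_i\|^2$, the bound $\eta\le3H/8$, and Jensen's inequality. ∎

We also need a version of $\Omega$ for which the matrix in (17) has bounded norm. Chebyshev approximation of the reciprocal gives a polynomial $\psi$ of degree $O((1+\kappa_{xy})\log(1/\eta))$ with
$$1-\eta\le(1+\eta\lambda)\psi(\lambda)\le1\qquad\text{for }\lambda\in[0,\kappa_{xy}^2].$$
Put $Z=\Omega^{1/2}B$ and $W=\Omega^{1/2}\psi(ZZ^\top)\Omega^{1/2}$. Then $B^\top WB=Z^\top Z\,\psi(Z^\top Z)$. Applying (17) to each diagonal block, and using that $\lambda/(1+\eta\lambda)$ is increasing, we get
$$0\preceq W\preceq\Omega,\qquad (1-2\eta)(I-M)\preceq B^\top WB\preceq I/\eta.\tag{19}$$

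### B.4 Putting the proof together

The method runs four blocks on $[0,1]$, each with its own partition. They share step functions $\mathbf z(t)$ and $\mathbf p(t)$.

- The two oracle blocks of Appendix B.2 use $(p_x(t),p_y(t))=\mathbf p(t)+S\mathbf z(t)$.
- The first explicit block has $Q_i(\mathbf z)=B\mathbf z$ and $H_1=1+2\kappa_{xy}$. It produces $F^1$.
- The second explicit block has $Q_i(\mathbf z)=2(1-4\eta)B^\top W(B\mathbf z+\hat{\mathbf p}_i)$ and $H_2=4/\eta$. It produces $F^2$. Here $\hat{\mathbf p}_1=-B\mathbf z^0$, and $\hat{\mathbf p}_i$ is the average of $\mathbf p$ over this block's previous interval.

The last block plays the role of the correction terms in [7, 6]. The blocks are connected by
$$\mathbf p(t)=-F^1(t)-F^2(t).$$
After substitution, line 4 of each oracle block is an equation for $x(t)$ or $y(t)$ with a positive scalar coefficient. No linear system has to be solved.

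Each explicit block evaluates $Q_i$ twice per interval. The numbers of intervals and the degree of $\psi$ give the stated bound on matrix-vector products.

**The error bound.** Subtract $\mathbf z^*$ from $\mathbf z$ and the $\mathbf a_i$, subtract $-B\mathbf z^*$ from $\mathbf p$ and the $\hat{\mathbf p}_i$, and subtract $B\mathbf z^*$ from $F^1$. The equations of the explicit blocks keep their form, and now $\|\mathbf z^0\|^2\le\Delta$.

Lemmas 2.2 and B.1, together with (4), give
$$(1-O(\eta))\big(\|\hat x-x^*\|^2+\|\hat y-y^*\|^2\big)\le(1+O(\eta))\mathcal E+\mathcal I,$$
$$\mathcal I=\int_0^1\Big(\langle\mathbf p+S\mathbf z,\mathbf z\rangle-(1-2\eta)\|\mathbf p+S\mathbf z\|_\Omega^2\Big)dt .$$
It remains to show that $\mathcal I\le2\eta\mathcal E$.

Since $\Omega\preceq\eta^2I$ and $\|S\|\le1$, Young's inequality gives $\|\mathbf p+S\mathbf z\|_\Omega^2\ge(1-\eta)\|\mathbf p\|_\Omega^2-\eta\|\mathbf z\|^2$. Thus
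$$\mathcal I\le\int_0^1\Big(-\langle F^1+F^2,\mathbf z\rangle+(1-8\eta)\|\mathbf z\|^2-\|\mathbf z\|_M^2-(1-3\eta)\|\mathbf p\|_\Omega^2\Big)dt.\tag{20}$$

The matrix $B$ is skew-symmetric, so Lemma B.2 and (18) give
$$\int_0^1\langle F^1,\mathbf z\rangle\ge-\eta\int_0^1\|\mathbf z\|^2-\eta\mathcal E.\tag{21}$$

For the second block,
$$\langle Q_i(\bar{\mathbf z}_i),\bar{\mathbf z}_i\rangle\ge(1-4\eta)\big(\|B\bar{\mathbf z}_i\|_W^2-\|\hat{\mathbf p}_i\|_W^2\big).$$
Since $\|B^\top WB\|\le H_2$, the $i$-th bracket in Lemma B.2 is at least
$$(1-4\eta)\Big(\int_{J_i}\|B\mathbf z\|_W^2-\omega_i\|\hat{\mathbf p}_i\|_W^2\Big).$$
By (19), Jensen's inequality and $\omega_{i+1}\le(1+\eta)\omega_i$,
$$\sum_i\omega_i\|\hat{\mathbf p}_i\|_W^2\le\frac{\omega_1\Delta}\eta+(1+\eta)\int_0^1\|\mathbf p\|_\Omega^2 .$$
Also $(1-4\eta)B^\top WB\succeq(1-6\eta)I-M$ by (19), and $(1-4\eta)(1+\eta)\le1-3\eta$. Using (18), we obtain
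$$\int_0^1\langle F^2,\mathbf z\rangle\ge\int_0^1\Big((1-7\eta)\|\mathbf z\|^2-\|\mathbf z\|_M^2-(1-3\eta)\|\mathbf p\|_\Omega^2\Big)dt-\eta\mathcal E.\tag{22}$$

Substituting (21) and (22) into (20) cancels all integrals and leaves $\mathcal I\le2\eta\mathcal E$. This proves (a). ∎
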